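\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,booktabs}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\Llin}{\mathcal L_{\mathrm{lin}}}
\newcommand{\Tp}{T_{\mathrm{par}}}
\newcommand{\Tr}{T_{\mathrm{rec}}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\artanh}{artanh}

\title{How Long On-Policy Distillation Succeeds:\\Sharp Local Recovery Horizons}
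\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On-policy distillation (OPD) often works well when the teacher is a slightly
modified copy of the student. For a teacher at parameter distance $\rho$,
\citet{zhao2026} proved a recovery bound for the OPD mean flow that lasts for
time $\Omega(\rho^{-1})$ and leaves a residual loss $O(\rho^3)$. We determine the
optimal exponents. Without their assumption on the loss Hessian, we show that
the student stays within $2\rho$ of the teacher for time $\Omega(\rho^{-2})$,
whatever the rollout length, and that the residual is $O(\rho^4)$. If the policy
is regular on a ball of fixed radius, the loss bound lasts for time
$\Omega(\rho^{-4})$. For a fixed, globally regular model with finitely many
prompts and no token masking, it lasts for time $\Omega(\rho^{-6})$. No lower
bound on the Fisher spectrum is needed. Examples with two-token responses show
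that none of these four exponents can be improved. In the examples, OPD starts
arbitrarily close to a realizable teacher, and the changing rollout distribution
eventually raises the loss to a constant. We also bound the average loss of
minibatch OPD at a constant learning rate.
\end{abstract}

\section{Introduction}
\label{sec:intro}

On-policy distillation (OPD) is widely used to transfer the behavior of one
language model to another \citep{agarwal2024,gu2024}. The student samples
responses, and its next-token distributions are moved toward those of the teacher
at the sampled prefixes. In token-level OPD the prefixes are held fixed when the
gradient is taken. The update therefore ignores its own effect on future
rollouts, and it need not decrease the on-policy loss.

\citet{zhao2026} report that OPD removes almost all of the loss when the teacher
is obtained from the student by reinforcement learning, while it stalls with
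larger teachers. Their main theorem treats a teacher at distance $\rho$ from the
initial student. It shows that the mean flow stays within $2\rho$ of the teacher
for time $\Omega(1/\rho)$, and that on this interval, for all $\delta>0$,
\begin{equation}
 \cL(\theta(t))\le e^{-\delta t}\cL(\theta_0)+E_\Delta(\delta)
 +O(\rho^3+\rho^4/\delta).
 \label{eq:prior}
\end{equation}
Here $E_\Delta(\delta)$ is the quadratic loss carried by Fisher eigenvalues at most
$\delta$. The bound is silent about later times and about losses below order
$\rho^3$. This leaves the following question:
\begin{center}
\emph{How accurately does OPD match a nearby teacher, and how long does the match last?}
\end{center}

We answer it with upper and lower bounds of the same order in $\rho$
(Table~\ref{tab:summary}). The paper makes four contributions.
\begin{itemize}[leftmargin=*,itemsep=3pt]
 \item We prove a two-sided recovery bound with residual $O(\rho^4)$. It holds for
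 time $\Omega(\rho^{-2})$ under a subset of the assumptions behind
 Eq~\eqref{eq:prior}, and for time $\Omega(\rho^{-4})$ when the score bounds hold on
 a fixed ball (Section~\ref{sec:recovery}).
 \item We extend the horizon to $\Omega(\rho^{-6})$ for a fixed model with finitely
 many prompts (Section~\ref{sec:finite}).
 \item We prove confinement and an average-loss bound for every realization of
 minibatch OPD, with no dependence on rollout length (Section~\ref{sec:sgd}).
 \item We construct examples that attain all these exponents and show that no
 all-time guarantee is possible under the same assumptions
 (Section~\ref{sec:sharp}).
\end{itemize}

\begin{table}[htbp]
 \centering
 \caption{Recovery guarantees as $\rho\to0$. The exponents in the last three rows
 are optimal by Theorem~\ref{thm:lower}. $\cB_R$ is the ball of radius $R$ about
 the teacher.}
 \label{tab:summary}
 \begin{tabular}{@{}lllcc@{}}
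  \toprule
  Result & Score bounds on & Further condition & Horizon & Residual\\
  \midrule
  \citet{zhao2026} & $\cB_{2\rho}$ & Lipschitz loss Hessian & $\rho^{-1}$ & $\rho^3$\\
  Theorem~\ref{thm:main} & $\cB_{2\rho}$ & none & $\rho^{-2}$ & $\rho^4$\\
  Theorem~\ref{thm:main} & $\cB_R$, $R$ fixed & none & $\rho^{-4}$ & $\rho^4$\\
  Theorem~\ref{thm:finite} & $\R^p$ & fixed model satisfying (F) & $\rho^{-6}$ & $\rho^4$\\
  \bottomrule
 \end{tabular}
\end{table}

\section{Related Work}
\label{sec:related}

\paragraph{On-policy distillation and its dynamics.}
The closest result is that of \citet{zhao2026}, which is the strongest local
recovery guarantee for this flow that we know of. The setting, the split of the
gradient into detached and occupancy parts, and the quantity $E_\Delta$ are taken
from their paper. \citet{cai2026} study a quadratic model of OPD with fixed
contexts. \citet{hong2026} separate changes in predictions from changes in prefix
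visitation and use this to diagnose failing runs. \citet{zhang2026} analyze
sampled-token updates at a single state, and \citet{strauss2026} compare OPD
objectives through logit gradients and tabular students. In on-policy imitation
learning \citep{ross2011}, \citet{cheng2018} showed that the last policy can fail
to converge, and they give a stability condition for strongly convex losses. In
our setting the expert is realizable and nearby, but the curvature may vanish.

\paragraph{Linearized training dynamics.}
Lazy-training theory compares a gradient flow with its linearization
\citep{chizat2019}. \citet{boix2023} give tight bounds for the square loss, and
these bounds grow with the training time. Our error bound does not grow over the
stated horizon because there is a zero of the loss nearby, and it applies to a
flow that is not a gradient flow. Two of our tools are standard. The squared
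distance to a reference model is the potential used by \citet{ji2021} for
early-stopped networks. The splitting of the variation-of-constants integral in
Appendix~\ref{app:main} comes from the theory of analytic semigroups
\citep{pazy1983}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notation.}
The student $\pi_\theta(a\mid s)$ has parameters $\theta\in\R^p$ and a finite
vocabulary. The teacher is $\pi_T=\pi_{\theta_T}$ and the initial student is
$\theta_0$. Put $\Delta=\theta_T-\theta_0$ and $\rho=\norm\Delta>0$, and write
\[
 r_\theta(a,s)=\log\frac{\pi_\theta(a\mid s)}{\pi_T(a\mid s)},\qquad
 \psi_\theta(a,s)=\nabla_\theta\log\pi_\theta(a\mid s),\qquad
 \ell(\theta;s)=\KL\bigl(\pi_\theta(\cdot\mid s)\Vert\pi_T(\cdot\mid s)\bigr).
\]
The closed ball of radius $R$ about $\theta_T$ is $\cB_R$, and $\cB_\infty=\R^p$.

\paragraph{On-policy distillation.}
A trajectory $\tau\sim Q_\theta$ records prompts and responses sampled from
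$\pi_\theta$. It determines a nonempty finite list $\cS(\tau)$ of scored prefixes.
Let $\widehat\cL(\theta;\cS)$ be the average of $\ell(\theta;s)$ over $s\in\cS$. The
OPD loss and the detached gradient are
\[
 \cL(\theta)=\E_{\tau\sim Q_\theta}\widehat\cL(\theta;\cS(\tau)),\qquad
 g(\theta)=\E_{\tau\sim Q_\theta}\nabla_\theta\widehat\cL(\theta;\cS(\tau)).
\]
The occupancy gradient is $h=\nabla\cL-g$, and the OPD mean flow is
\begin{equation}
 \dot\theta(t)=-g(\theta(t)),\qquad\theta(0)=\theta_0.
 \label{eq:flow}
\end{equation}

\paragraph{Score and sampling conditions.}
For a radius $R\in[2\rho,\infty]$ we use the following condition.
\begin{enumerate}[label=(S),leftmargin=*]
 \item Prompts have a fixed law. A trajectory uses at most $M\ge1$ draws from
 $\pi_\theta$, and the stopping and masking rules do not depend on $\theta$. On an
 open neighborhood of $\cB_R$, token probabilities are positive and
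 differentiable, and there are $B,L_s>0$ such that, for all $a$ and $s$,
 \[
  \norm{\psi_\theta(a,s)}\le B,\qquad
  \norm{\psi_\theta(a,s)-\psi_{\theta'}(a,s)}\le L_s\norm{\theta-\theta'}.
 \]
\end{enumerate}
\citet{zhao2026} assume (S) with $R=2\rho$, together with a Lipschitz Hessian for
$\cL$.

\section{Sharp Local Recovery: Loss Dynamics near the Teacher}
\label{sec:main}

Section~\ref{sec:recovery} gives the general recovery bound.
Section~\ref{sec:finite} lengthens its horizon for finite prompt sets, and
Section~\ref{sec:sgd} treats discrete updates.

\subsection{Recovery with a Fourth-Order Residual}
\label{sec:recovery}

\paragraph{The fixed-Fisher prediction.}
Let $P_\theta$ be the law of $(\tau,s,a)$, where $\tau\sim Q_\theta$, the prefix $s$ is
uniform in $\cS(\tau)$, and $a\sim\pi_\theta(\cdot\mid s)$ is a fresh draw. The
initial Fisher matrix is $H_0=\E_{P_{\theta_0}}\psi_{\theta_0}\psi_{\theta_0}^\top$.
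With $(\lambda_i,u_i)$ its orthonormal eigenpairs, define
\[
 \Llin(t)=\frac12\sum_i\lambda_i(u_i^\top\Delta)^2e^{-2\lambda_it},\qquad
 E_\Delta(\delta)=\frac12\sum_{0<\lambda_i\le\delta}\lambda_i(u_i^\top\Delta)^2.
\]
Thus $\Llin$ is the loss curve of the quadratic model with Hessian $H_0$. Since
$0\le\lambda_i\le B^2$,
\begin{equation}
 \Llin(t)\le\min\Bigl\{\frac{B^2\rho^2}{2},\ \frac{\rho^2}{8t},\
 e^{-2\delta t}\Llin(0)+E_\Delta(\delta)\Bigr\}.
 \label{eq:lin}
\end{equation}

\begin{theorem}[Local recovery]
\label{thm:main}
Assume \textup{(S)}. Set $K=L_s+B^2\sqrt{M+1}$,
$r_*=\min\{1/(MB),\,(R-2\rho)/2\}$, and
\[
 \Tp=\frac{6}{L_s^2\rho^2},\qquad
 \Tr=\max\Bigl\{\Tp,\ \frac{r_*^2}{L_s^2\rho^4}\Bigr\}.
\]
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
 \item The flow in Eq~\eqref{eq:flow} exists uniquely through $\Tr$. It stays in
 $\cB_{2\rho}$ through $\Tp$ and in $\cB_R$ through $\Tr$.
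 \item For $0\le t\le\Tr$,
 \begin{equation}
  \Bigl|\sqrt{\cL(\theta(t))}-\sqrt{\Llin(t)}\Bigr|\le71K\rho^2.
  \label{eq:track}
 \end{equation}
 Consequently, for every $\delta>0$,
 \begin{equation}
  \cL(\theta(t))\le
  \Bigl(\sqrt{e^{-2\delta t}\cL(\theta_0)+E_\Delta(\delta)}+142K\rho^2\Bigr)^2.
  \label{eq:spectral}
 \end{equation}
 \item For $\Tp<t\le\Tr$, we have $\cL(\theta(t))\le2L_s^2\rho^4$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof.

The square root in Eq~\eqref{eq:spectral} is at most $B\rho$. For small $\rho$,
expanding the square therefore recovers Eq~\eqref{eq:prior}, with twice the decay
rate and without the term $\rho^4/\delta$. Moreover, the cross term shrinks as
training proceeds. For every $\epsilon\in(0,1]$,
\[
 \cL(\theta(t))\le(1+\epsilon)\bigl(e^{-2\delta t}\cL(\theta_0)+E_\Delta(\delta)\bigr)
 +O(K^2\rho^4/\epsilon),
\]
with an absolute implied constant. By Eqs~\eqref{eq:lin} and~\eqref{eq:track}, the
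loss is also $O(\rho^2/t+K^2\rho^4)$ for every direction of $\Delta$.

The confinement time $\Tp$ does not involve $B$ or $M$. By comparison, the
horizon in \citet{zhao2026} is $[(3BL_s+2(M+1)B^3)\rho]^{-1}$. The gain comes from
the fact that the nonlinear part of the update is proportional to the current
log-ratio, so most of it is absorbed by the restoring term.

\subsection{A Longer Horizon for Finite Prompt Sets}
\label{sec:finite}

Condition (S) allows prompts whose probabilities shrink with $\rho$. We now fix
the model and impose a further condition.
\begin{enumerate}[label=(F),leftmargin=*]
 \item The prompt law has finite support, a trajectory is one prompt and one
 response, and every prefix at which a token is drawn is scored.
\end{enumerate}

\begin{theorem}[Sixth-order horizon]
\label{thm:finite}
Fix a policy family, a teacher, a prompt law and $R\in(0,\infty]$ satisfying
\textup{(S)} and \textup{(F)}. There are $c,C,\rho_0>0$ such that, whenever
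$\rho\le\rho_0$,
\[
 \Bigl|\sqrt{\cL(\theta(t))}-\sqrt{\Llin(t)}\Bigr|\le C\rho^2
\]
for all $t\le c\rho^{-6}$ up to the first exit from $\cB_R$. If $R=\infty$, the bound
holds on all of $[0,c\rho^{-6}]$.
\end{theorem}

The proof is in Appendix~\ref{app:finite}. The constants depend on the model,
including its smallest prefix probabilities, and the Fisher matrix may be
singular. The idea is that the rollout distribution can raise the loss only while
the predictions move, and moving the predictions dissipates $\norm g^2$. A Lyapunov
function that adds a large multiple of $\norm g^2$ to the loss captures this
tradeoff.

\subsection{Minibatch Updates at a Constant Learning Rate}
\label{sec:sgd}

The confinement argument works one prefix at a time. It therefore needs neither a
small-learning-rate limit nor on-policy samples.

\begin{proposition}[Pathwise recovery]
\label{prop:sgd}
Assume the score bounds in \textup{(S)} on $\cB_{2\rho}$, with $2B\rho\le1$. Let
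$\theta_{m+1}=\theta_m-\eta\nabla\widehat\cL(\theta_m;\cS_m)$, where
$0<\eta\le1/(2B^2)$ and the $\cS_m$ are arbitrary nonempty finite lists of prefixes.
If $n\ge1$ and $n\eta\le\Tp/16$, then $\theta_0,\dots,\theta_n\in\cB_{2\rho}$ and
\[
 \frac1n\sum_{m=0}^{n-1}\widehat\cL(\theta_m;\cS_m)\le\frac{3\rho^2}{n\eta}.
\]
\end{proposition}

See Appendix~\ref{app:confine} for the proof. When $n\eta$ is of order $\Tp$, the
right side is $O(L_s^2\rho^4)$, even with one rollout per update.

\section{Limits of Local Recovery}
\label{sec:sharp}

The next theorem shows that the horizons above describe real behavior of the
flow.

\begin{theorem}[Matching examples]
\label{thm:lower}
There are absolute constants $B,L_s,c,C>0$ with the following properties. All
models below have two tokens, responses of length two and teacher $\theta_T=0$.
They satisfy \textup{(F)}, and \textup{(S)} with $R=\infty$.

For every sufficiently small $\rho$ there are two $C^\infty$ models, \textup{A} and
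\textup{B}, with $p=1$ and $|\cL'''|\le C$, whose flows from $\theta_0=\rho$ satisfy:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
 \item In both models the flow leaves $\cB_{2\rho}$ at time $\rho^{-2}$.
 \item In both models $\cL(\theta_0)\le4\rho^4$, while $\cL(\theta(t))\ge\rho^4/2$ and
 $\Llin(t)\le\rho^4/8$ for all $t\ge0$.
 \item In model \textup{A}, $\cL(\theta(t))\ge c$ for all $t\ge C\rho^{-4}$.
 \item Model \textup{B} has two equally likely prompts, and $\cL(\theta(t))\ge c$ for
 all $t\ge C\rho^{-6}$.
\end{enumerate}
There is also a single model, with $p=2$ and two equally likely prompts, such that:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,start=5]
 \item For a sequence of initial students at distances $\rho_n\to0$, we have
 $\cL(\theta(t))\ge c$ for all $t\ge\rho_n^{-6-o(1)}$.
\end{enumerate}
\end{theorem}

The construction is in Appendix~\ref{app:lower}.

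\paragraph{All four exponents are optimal.}
Parts (i)--(iii) match the confinement time, the residual and the recovery time in
Theorem~\ref{thm:main}. They do so even when a Lipschitz Hessian is assumed. Part
(v) matches Theorem~\ref{thm:finite}, although the constants there may depend on
the model.

\paragraph{The rollout distribution acts as a ratchet.}
In the examples, the student visits a prefix less often while its error there
grows, and more often while that error shrinks. The detached gradient counts such
a cycle as progress, although the predictions return to where they began. This
apparent progress pays for a real increase of the loss on another prompt.
Repeating the cycle raises the loss from order $\rho^4$ to a constant.

\paragraph{The dependence on rollout length is necessary.}
The factor $\sqrt M$ in Eq~\eqref{eq:track} cannot be reduced either, as we show in
Appendix~\ref{app:length}.

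\begin{proposition}
\label{prop:length}
There is an absolute $c>0$ such that, for every $M=2n$ with $n$ odd, some model
satisfying \textup{(S)} with $B=2$, $L_s=4$ and $R=1/4$ has initial students with
\[
 \lim_{\rho\to0}\rho^{-2}\Bigl(\sqrt{\cL(\theta(2))}-\sqrt{\Llin(2)}\Bigr)\ge c\sqrt M.
\]
\end{proposition}

\section{Conclusion}
\label{sec:conclusion}

With a teacher at distance $\rho$, the OPD flow follows its fixed-Fisher prediction
down to a loss of order $\rho^4$. In the worst case, parameter proximity ends at
time $\rho^{-2}$. Agreement with the teacher lasts until time $\rho^{-4}$, or until
$\rho^{-6}$ for a fixed, globally regular model satisfying (F), and it can then be
lost. The examples are designed to be extremal, and we do not claim that
transformers behave like them. Our bounds at individual times concern the mean
flow. For minibatch updates we control only the average loss, and we do not treat
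adaptive optimizers or teachers outside the student's model class.

\appendix

\section{OPD calculus in a fixed Hilbert space}
\label{app:calculus}

Assume (S), and write $\xi=\theta-\theta_T$ and $d=\norm\xi$. Integrating the score
along the segment from $\theta_T$ to $\theta\in\cB_R$ gives, at every $(a,s)$,
\begin{equation}
 |r_\theta|\le Bd,\qquad |r_\theta-\psi_\theta^\top\xi|\le\tfrac12L_sd^2.
 \label{eq:ratio}
\end{equation}
Fix a prefix and let $\E_a$ denote expectation over $a\sim\pi_\theta(\cdot\mid s)$.
We have $\E_a\psi_\theta=0$ and $\E_ae^{-r_\theta}=1$. The first identity gives
$\nabla\ell=\E_a[r_\theta\psi_\theta]$. The second gives
\[
 \ell=\log\E_ae^{-(r_\theta-\E_ar_\theta)}=\E_a[e^{-r_\theta}-1+r_\theta].
\]
Apply Hoeffding's lemma to the middle expression. In the last expression use
$|2(e^{-x}-1+x)-x^2|\le|x|^3/2$ for $|x|\le1$. This yields
\begin{equation}
 \ell\le\tfrac12B^2d^2,\qquad\text{and}\qquad
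 |2\ell-\E_ar_\theta^2|\le\tfrac12Bd\,\E_ar_\theta^2\quad\text{if }Bd\le1.
 \label{eq:prefix}
\end{equation}

Let $\cH=L^2(P_{\theta_T})$ and $W_\theta=dP_\theta/dP_{\theta_T}$, a product of at most
$M+1$ token probability ratios. Define $F(\theta)\in\cH$ and
$J(\theta):\R^p\to\cH$ by
\[
 F(\theta)=\sqrt{W_\theta}\,r_\theta(a,s),\qquad
 J(\theta)v=\sqrt{W_\theta}\,\psi_\theta(a,s)^\top v.
\]
Then $g=J^*F$ and $H_0=J_0^*J_0$, where $J_0=J(\theta_0)$. The gradients of
$\sqrt{W_\theta}$ and $r_\theta$ are locally bounded and locally Lipschitz, uniformly
in the sample point. Hence $F$ and $\cL=\E_{P_{\theta_T}}[W_\theta r_\theta]$ are $C^1$,
derivatives commute with expectations, and $g$ is locally Lipschitz near $\cB_R$.

\begin{lemma}[Residual and occupancy bounds]
\label{lem:calculus}
On $\cB_R$, the map $J$ is $K$-Lipschitz in operator norm, and
\begin{gather}
 \norm{F-J\xi}\le\tfrac12L_sd^2,\qquad\norm{DF-J}\le\tfrac12Kd,
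 \label{eq:FJ}\\
 \norm h\le MB\cL,\qquad\norm h^2\le\tfrac12K^2d^2\cL.
 \label{eq:h}
\end{gather}
If $Bd\le1$, then
\begin{equation}
 \tfrac14\norm F^2\le\cL\le\tfrac34\norm F^2,\qquad
 \bigl|\sqrt{2\cL}-\norm F\bigr|\le\tfrac12B^2d^2.
 \label{eq:LF}
\end{equation}
\end{lemma}

\begin{proof}
Under $P_\theta$, the vector $Z_\theta=\nabla\log W_\theta$ is a sum of at most $M+1$
martingale differences of norm at most $B$. So
$\E_{P_\theta}(Z_\theta^\top v)^2\le(M+1)B^2\norm v^2$. Since
$\nabla\sqrt{W_\theta}=\frac12\sqrt{W_\theta}Z_\theta$, the map
$\theta\mapsto\sqrt{W_\theta}\in\cH$ is $\frac12B\sqrt{M+1}$-Lipschitz. The identity
\[
 (J(\theta)-J(\theta'))v=\sqrt{W_\theta}\,(\psi_\theta-\psi_{\theta'})^\top v
 +\bigl(\sqrt{W_\theta}-\sqrt{W_{\theta'}}\bigr)\psi_{\theta'}^\top v
\]
now shows that $J$ is $K$-Lipschitz. Eq~\eqref{eq:FJ} follows from
Eq~\eqref{eq:ratio} and $(DF-J)v=\frac12\sqrt{W_\theta}\,r_\theta Z_\theta^\top v$.

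Next, $h=\E_{Q_\theta}[\widehat\cL\,Y]$, where $Y$ is the sum of the token scores in
$\tau$. As $\widehat\cL\ge0$ and $\norm Y\le MB$, we get $\norm h\le MB\cL$. For a unit
vector $v$, Cauchy--Schwarz and Eq~\eqref{eq:prefix} give
\[
 \ip hv^2\le\E[\widehat\cL^{\,2}]\,\E[(Y^\top v)^2]\le\tfrac12B^2d^2\cL\cdot MB^2,
\]
which completes Eq~\eqref{eq:h}. Finally, averaging Eq~\eqref{eq:prefix} gives
$|2\cL-\norm F^2|\le\frac12Bd\norm F^2$. Together with $\norm F\le Bd$, this proves
Eq~\eqref{eq:LF}.
\end{proof}

We abbreviate $\cL(\theta(t))$ to $\cL(t)$. Along the flow,
\begin{equation}
 \dot\cL=-\norm g^2-\ip hg\le-\tfrac12\norm g^2+\tfrac12\norm h^2.
 \label{eq:descent}
\end{equation}

\section{Confinement near the teacher}
\label{app:confine}

Put $t_K=(K\rho)^{-2}$. Since $K\ge L_s$, we have $t_K\le\Tp/6$.

\begin{lemma}[Confinement and decay]
\label{lem:confine}
The flow exists uniquely and stays in $\cB_{2\rho}$ on $[0,\Tp]$. If $2B\rho\le1$,
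then
\begin{align}
 \int_0^{\Tp}\cL(t)\,dt&\le6\rho^2,\label{eq:integral}\\
 \cL(t)&\le\frac{17\rho^2}{\min\{t,t_K\}}&&(0<t\le\Tp),\label{eq:decay}\\
 \int_{t/2}^t\norm g^2\,du&\le\frac{80\rho^2}{t}&&(0<t\le t_K).\label{eq:energy}
\end{align}
\end{lemma}

\begin{proof}
While the flow is in the ball, Eq~\eqref{eq:FJ} gives
\begin{equation}
 (d^2)'=-2\ip F{J\xi}\le-2\norm F^2+L_sd^2\norm F\le\tfrac18L_s^2d^4.
 \label{eq:radial}
\end{equation}
Hence $d^2\le y$, where $y(t)=\rho^2/(1-L_s^2\rho^2t/8)$ solves
$\dot y=L_s^2y^2/8$. We have $y<4\rho^2$ before $\Tp$ and $y(\Tp)=4\rho^2$. As $g$ is
locally Lipschitz, the solution continues uniquely through $\Tp$ inside the ball.

The first inequality in Eq~\eqref{eq:radial} also gives
\[
 \norm F^2\le-(d^2)'+\tfrac14L_s^2d^4\le-(d^2)'+2\dot y.
\]
So $\int_0^{\Tp}\norm F^2\le7\rho^2$, and Eq~\eqref{eq:LF} implies
Eq~\eqref{eq:integral}.

By Eqs~\eqref{eq:h} and~\eqref{eq:descent},
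$\dot\cL\le-\frac12\norm g^2+\cL/t_K$ on $[0,\Tp]$. Therefore $\cL(t)\le e\,\cL(u)$
for $t-\min\{t,t_K\}\le u\le t$. Averaging over $u$ and using $6e<17$ proves
Eq~\eqref{eq:decay}. Integrating the same differential inequality for $t\le t_K$
gives
\[
 \int_{t/2}^t\norm g^2\,du\le2\cL(t/2)+\frac{12\rho^2}{t_K}\le\frac{(68+12)\rho^2}{t}.
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sgd}]
Write $\xi_m=\theta_m-\theta_T$, $d_m=\norm{\xi_m}$ and
$\widehat g_m=\nabla\widehat\cL(\theta_m;\cS_m)$. Let $f_m\ge0$ be such that $f_m^2$ is
the average of $\E_ar_{\theta_m}^2$ over $\cS_m$. Suppose $d_m\le2\rho$. By
Eq~\eqref{eq:ratio} and Cauchy--Schwarz,
\[
 \norm{\widehat g_m}\le Bf_m,\qquad
 \ip{\widehat g_m}{\xi_m}\ge f_m^2-\tfrac12L_sd_m^2f_m.
\]
Since $\eta B^2\le\frac12$,
\[
 d_{m+1}^2\le d_m^2-\tfrac32\eta f_m^2+\eta L_sd_m^2f_m
 \le d_m^2-\eta f_m^2+8\eta L_s^2\rho^4.
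\]
The assumption on $n$ says that $8n\eta L_s^2\rho^4\le3\rho^2$. Induction gives
$d_m^2\le4\rho^2$ for $m\le n$, and summation gives $\eta\sum_{m<n}f_m^2\le4\rho^2$.
Finally, $\widehat\cL(\theta_m;\cS_m)\le\frac34f_m^2$ by Eq~\eqref{eq:prefix}.
\end{proof}

\section{Proof of the recovery bound}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $2B\rho>1$. Then $r_*<2\rho$, so $\Tr=\Tp$. By
Lemma~\ref{lem:confine} and Eqs~\eqref{eq:lin} and~\eqref{eq:prefix}, both square
roots in Eq~\eqref{eq:track} are at most $\sqrt2B\rho\le3K\rho^2$. This proves (i) and
Eq~\eqref{eq:track}, and (iii) is vacuous. In the next three steps we assume
$2B\rho\le1$.

\emph{Times $t\le t_K$.}
Put $N=J-J_0$ and $q=F-J_0\xi$ along the flow. Since $d\le2\rho$ and
$\norm{\theta-\theta_0}\le3\rho$, Lemma~\ref{lem:calculus} gives
\[
 \norm N\le3K\rho,\qquad\norm q\le8K\rho^2,\qquad
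 \norm{\dot q}=\norm{(DF-J_0)g}\le4K\rho\norm g.
\]
The flow reads $\dot\xi=-H_0\xi-J_0^*q-N^*F$. With $A=J_0J_0^*\succeq0$, variation of
constants gives
\begin{equation}
 J_0\xi(t)-J_0e^{-tH_0}\xi(0)
 =-\int_0^tAe^{-(t-u)A}q(u)\,du-\int_0^tJ_0e^{-(t-u)H_0}N(u)^*F(u)\,du.
 \label{eq:duhamel}
\end{equation}
By the spectral theorem, $\norm{J_0e^{-uH_0}}\le1/(2\sqrt u)$ and
$\norm{Ae^{-uA}}\le1/(eu)$.

Eqs~\eqref{eq:LF} and~\eqref{eq:decay} give $\norm{F(u)}\le9\rho/\sqrt u$. The second
integral in Eq~\eqref{eq:duhamel} thus has norm at most
\[
 \frac{27}{2}K\rho^2\int_0^t\frac{du}{\sqrt{u(t-u)}}=\frac{27\pi}{2}K\rho^2\le43K\rho^2.
\]
The part of the first integral over $[0,t/2]$ has norm at most
$8K\rho^2(\log2)/e\le3K\rho^2$. After integration by parts, the part over $[t/2,t]$
equals
\[
 q(t)-e^{-tA/2}q(t/2)-\int_{t/2}^te^{-(t-u)A}\dot q(u)\,du.
\]
By Eq~\eqref{eq:energy}, $\int_{t/2}^t\norm g\le\sqrt{40}\,\rho\le7\rho$, so this part has
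norm at most $(16+28)K\rho^2$. Altogether, the left side of Eq~\eqref{eq:duhamel} has
norm at most $90K\rho^2$.

Now $\norm{J_0e^{-tH_0}\xi(0)}=\sqrt{2\Llin(t)}$. Also, by Eq~\eqref{eq:LF},
\[
 \bigl|\sqrt{2\cL}-\norm{J_0\xi}\bigr|\le2B^2\rho^2+\norm q\le10K\rho^2.
\]
Since $100/\sqrt2<71$, Eq~\eqref{eq:track} follows.

\emph{Times $t_K\le t\le\Tp$.}
By Eqs~\eqref{eq:lin} and~\eqref{eq:decay}, both $\cL(t)$ and $\Llin(t)$ are at most
$17K^2\rho^4$. This implies Eq~\eqref{eq:track}.

\emph{Times $\Tp<t\le\Tr$.}
Put $\varepsilon=L_s\rho^2$. If this range is nonempty, then
$\Tr=r_*^2/\varepsilon^2$. By Eq~\eqref{eq:integral}, some $t_1\le\Tp$ has
$\cL(t_1)\le\varepsilon^2$. As long as the flow is in $\cB_R$,
Eqs~\eqref{eq:h} and~\eqref{eq:descent} give
\[
 \dot\cL\le-\tfrac12\norm g^2+\tfrac12M^2B^2\cL^2.
\]
Let $y$ solve $\dot y=\frac12M^2B^2y^2$ with $y(t_1)=\varepsilon^2$. Because
$MBr_*\le1$, for $t_1\le t\le\Tr$ we get
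\[
 \cL(t)\le y(t)=\frac{\varepsilon^2}{1-\frac12M^2B^2\varepsilon^2(t-t_1)}\le2\varepsilon^2,
 \qquad
 \frac12\int_{t_1}^t\norm g^2\le\cL(t_1)+y(t)-y(t_1)\le2\varepsilon^2.
\]
Hence $d(t)\le2\rho+2\varepsilon\sqrt{t-t_1}$, which is less than $2\rho+2r_*\le R$ for
$t<\Tr$. The flow therefore continues in $\cB_R$ through $\Tr$. This proves (i) and
(iii). In this range $\Llin(t)\le\varepsilon^2$, so Eq~\eqref{eq:track} holds as well.

\emph{Spectral form.}
For any $\rho$, Eq~\eqref{eq:track} at $t=0$ gives
$\sqrt{\Llin(0)}\le\sqrt{\cL(\theta_0)}+71K\rho^2$. By Eq~\eqref{eq:lin} and the
triangle inequality in $\R^2$,
\[
 \sqrt{\Llin(t)}\le\sqrt{e^{-2\delta t}\cL(\theta_0)+E_\Delta(\delta)}+71K\rho^2.
\]
Combining this with Eq~\eqref{eq:track} proves Eq~\eqref{eq:spectral}.
\end{proof}

\section{A Lyapunov function for finite prompt sets}
\label{app:finite}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
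Take $\rho$ small enough that $2\rho\le\min\{R,1/B\}$. If $R=\infty$, the bound
$\norm g\le B^2d$ gives existence for all time.

\emph{Coordinates on policies.}
By (F), only finitely many prefixes occur. Fix a token $a_0$, and let $z(\theta)$ be
the vector with entries $r_\theta(a,s)-r_\theta(a_0,s)$, for these prefixes $s$ and
all $a\ne a_0$. Then $z(\theta_T)=0$, and $X=Dz$ is bounded and Lipschitz on $\cB_R$.
The token probabilities are smooth functions of $z$. So are the per-prefix loss
$\ell_s(z)$ and the probability $\nu_s(z)$ that a uniformly chosen scored prefix is
$s$. Define
\[
 f=\sum_s\nu_s\ell_s,\qquad\omega=\sum_s\nu_s\nabla_z\ell_s.
\]
Then $\cL=f(z)$ and $g=X^\top\omega(z)$, and along the flow $\dot z=-Xg$.

Each $\ell_s$ depends only on the block of $z$ belonging to $s$. At $0$ its value and
gradient vanish, and its Hessian is positive definite on that block. By (F),
$\nu_s(0)>0$ for every $s$. Consequently
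\[
 \nabla^2f(0)=D\omega(0)=\sum_s\nu_s(0)\nabla^2\ell_s(0)\succ0,\qquad
 \nabla f-\omega=\sum_s\ell_s\nabla\nu_s=O(\norm z^2).
\]
So there are $c_1,z_0>0$ and $C_1\ge1$ such that $X$ is $C_1$-Lipschitz and, for
$\norm z\le z_0$ and all $v$,
\begin{equation}
 f\ge c_1\norm z^2,\quad\norm\omega\le C_1\sqrt f,\quad
 \norm{\nabla f-\omega}\le C_1f,\quad\ip v{D\omega\,v}\ge c_1\norm v^2.
 \label{eq:local}
\end{equation}

\emph{A starting time.}
By Eq~\eqref{eq:decay} and Eq~\eqref{eq:energy} with $t=t_K$, some
$t_2\in[t_K/2,t_K]$ satisfies
\[
 \cL(t_2)\le34K^2\rho^4,\qquad\norm{g(\theta(t_2))}^2\le160K^4\rho^6.
\]
At this time $d\le2\rho$, so $\norm z<z_0$ for small $\rho$. Set
\[
 \Lambda=34K^2+80K^4+2,\qquad\mu=\frac{1}{C_1^2\sqrt\Lambda\,\rho^2},\qquad
 V=\cL+\frac\mu2\norm g^2.
\]
Since $\mu\le\rho^{-2}$, we have $V(t_2)\le(\Lambda-2)\rho^4$.

\emph{Growth of $V$.}
Consider the maximal interval starting at $t_2$ on which $\theta\in\cB_R$,
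$\norm z\le z_0$ and $\cL\le\Lambda\rho^4$. Along the flow $X$ is locally Lipschitz in
time, with $\lVert\dot X\rVert\le C_1\norm g$ almost everywhere. On this interval,
Eq~\eqref{eq:local} gives, almost everywhere,
\begin{align*}
 \tfrac12\bigl(\norm g^2\bigr)'
 &=\langle\dot Xg,\omega\rangle-\ip{\dot z}{D\omega\,\dot z}
 \le\mu^{-1}\norm g^2-c_1\norm{\dot z}^2,\\
 \dot\cL&=-\norm g^2+\ip{\nabla f-\omega}{\dot z}
 \le-\norm g^2+C_1\Lambda\rho^4\norm{\dot z}.
\end{align*}
The terms in $\norm g^2$ cancel in $\dot V$, which leaves
\[
 \dot V\le C_1\Lambda\rho^4\norm{\dot z}-\mu c_1\norm{\dot z}^2
 \le\frac{C_1^4\Lambda^{5/2}}{4c_1}\rho^{10}.
\]
Let $c=4c_1C_1^{-4}\Lambda^{-5/2}$. For $t\le c\rho^{-6}$ in the interval, we obtain
$\cL\le V\le(\Lambda-1)\rho^4$. For small $\rho$ we also obtain
$\norm z^2\le\Lambda\rho^4/c_1<z_0^2$. So the interval can end before $c\rho^{-6}$ only
by an exit from $\cB_R$.

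For $t\ge t_K$ in the stated range, both $\cL(t)$ and $\Llin(t)$ are thus at most
$\Lambda\rho^4$. For $t\le t_K$, Eq~\eqref{eq:track} applies.
\end{proof}

\section{Construction of the matching examples}
\label{app:lower}

Throughout this appendix, $c$ and $C$ are positive absolute constants that may
change from line to line.

\subsection{A cycle with negative detached work}

Tokens are $\pm1$ and the teacher is uniform. We describe a next-token law by its
mean $m$, so that $\pi(a)=(1+am)/2$. Its divergence from the teacher is
\[
 k(m)=\tfrac12\bigl[(1+m)\log(1+m)+(1-m)\log(1-m)\bigr].
\]
The function $k$ is even, $k'=\artanh$, and $k(m)/m^2$ is smooth and at least
$\frac12$ on $(-1,1)$, with value $\frac12$ at $0$. The score is $a\nabla m/(1+am)$.
Condition (S) therefore holds with absolute constants if all means satisfy
$|m|\le\frac12$ and have gradients that are bounded and Lipschitz with absolute
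constants.

On one prompt, a policy is a triple $(m_0,m_+,m_-)$: the mean of the first token,
and the means of the second token after $+1$ and after $-1$. Its loss is
\begin{equation}
 \tfrac12k(m_0)+\tfrac14(1+m_0)k(m_+)+\tfrac14(1-m_0)k(m_-).
 \label{eq:prompt}
\end{equation}
The detached derivative differentiates only the factors $k(\cdot)$.

Fix a nonzero $\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le1$ and $|\zeta'|\le1$, and put
$\gamma=\frac18\int_0^1\zeta\zeta'^2\in(0,\frac18]$. The \emph{cycle of amplitude}
$\sigma\in(0,\frac12]$ is the path
\[
 (m_0,m_+,m_-)=(-\sigma\zeta'(u),\ \sigma\zeta(u),\ 0),\qquad0\le u\le1.
\]
It agrees with the teacher near both endpoints. Let $N_\sigma(u)$ be its loss, and let
$A_\sigma(u)$ be the integral from $0$ to $u$ of its detached derivative:
\[
 A_\sigma'=\tfrac12\bigl(k(\sigma\zeta')\bigr)'
 +\tfrac14(1-\sigma\zeta')\bigl(k(\sigma\zeta)\bigr)'.
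\]
Exact derivatives integrate to zero, so
$A_\sigma(1)=-\frac{\sigma^2}4\int_0^1\zeta'^2\artanh(\sigma\zeta)$. Since
$x\le\artanh x\le2x$ on $[0,\frac12]$,
\begin{equation}
 2\gamma\sigma^3\le-A_\sigma(1)\le4\gamma\sigma^3.
 \label{eq:work}
\end{equation}
By smoothness of $k(m)/m^2$, there is $C_0\ge1$ such that $A_\sigma$, $N_\sigma$ and
their first three derivatives are bounded by $C_0\sigma^2$ in absolute value. Put
$\kappa=1/(4C_0)$ and $U_*=\gamma/32$. Also fix a smooth nondecreasing function $\chi$
that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac34,\infty)$.

\subsection{\texorpdfstring{Proof of Theorem~\ref{thm:lower}}{Proof of the lower bounds}}

\paragraph{The reservoir.}
One prompt, the \emph{reservoir}, has probability $\frac12$, and its three means all
equal $m_*(\theta)$. It contributes $U=\frac12k(m_*)$ to $\cL$ and $U'$ to $g$. We
prescribe $U$ with values in $[0,\frac1{16}]$ and set $m_*=\Phi(\sqrt U)$. Here
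$\Phi:[0,\frac14]\to[0,\frac12]$ inverts $m\mapsto\sqrt{k(m)/2}$. It is smooth up to
the endpoints, with $\Phi(0)=0$ and $\Phi'(0)=2$. The other prompts agree with the
teacher except while they run a cycle. We will choose $U$ so that $g=-v$ on
$[\rho/2,\infty)$, for a prescribed speed $v\ge0$.

\paragraph{The cycles.}
Start with $b_1=4\rho$ and $U_1=\rho^4$. Given $b_j$ and $U_j<U_*$, define a prompt
probability $w_j$ and an amplitude $\sigma_j$ by
\[
 \text{model A:}\quad w_j=4\kappa U_j,\ \ \sigma_j=\tfrac12;\qquad\qquad
 \text{model B:}\quad w_j=\tfrac12,\ \ \sigma_j=\sqrt{2\kappa U_j}.
\]
Model A uses a new prompt for each $j$, while model B always uses its second prompt.
In both, $w_j\sigma_j^2=\kappa U_j$ and $\sigma_j\le\frac12$. Set
\[
 l_j=\sqrt{\sigma_j},\qquad b_{j+1}=b_j+l_j,\qquad v_j=\gamma\kappa U_jl_j,\qquad v_0=v_1.
\]
For $\theta=b_j+l_ju$ with $0\le u\le1$, the chosen prompt follows the cycle of
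amplitude $\sigma_j$, and we define
\[
 v(\theta)=(1-\chi(u))v_{j-1}+\chi(u)v_j,\qquad
 U(\theta)=U_j-w_jA_{\sigma_j}(u)-\int_{b_j}^\theta v,\qquad U_{j+1}=U(b_{j+1}).
\]
On this interval $g=U'+w_jA_{\sigma_j}'(u)/l_j=-v$, as required.

Suppose inductively that $U_1\le\dots\le U_j$. Then $v_{j-1}\le v\le v_j$ on the
interval, and $v_jl_j=\gamma w_j\sigma_j^3$. Eq~\eqref{eq:work} gives
\begin{equation}
 \gamma\kappa\sigma_jU_j\le U_{j+1}-U_j\le4\gamma\kappa\sigma_jU_j\le U_j.
 \label{eq:growth}
\end{equation}
This closes the induction and shows that $v_j\le4v_{j-1}$. The increments are
bounded below by $\gamma\kappa\sigma_1U_1$, so there is a first $n$ with
$U_{n+1}\ge U_*$. We stop there, and $U_{n+1}\le2U_*$. In model A,
Eq~\eqref{eq:growth} gives
\[
 \sum_{j\le n}w_j\le\frac8\gamma\sum_{j\le n}(U_{j+1}-U_j)\le\frac{16U_*}{\gamma}=\frac12.
\]
Any leftover probability goes to a prompt on which the student always agrees with
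the teacher.

\paragraph{The two ends.}
Let $v=\rho^3$ on $[0,3\rho]$. On $[3\rho,4\rho]$ let
$v=(1-\chi(u))\rho^3+\chi(u)v_1$, where $u=\theta/\rho-3$. Note that
$v_1\le\rho^3$. Set $U=0$ for $\theta\le0$ and
\[
 \sqrt{U(\theta)}=\chi(2\theta/\rho)\Bigl(\rho^4+\int_\theta^{4\rho}v\Bigr)^{1/2},
 \qquad0\le\theta\le4\rho.
\]
The expression in parentheses lies in $[\rho^4,5\rho^4]$. For $\theta\ge b_{n+1}$, let
$v=(1-\chi(\theta-b_{n+1}))v_n$ and $U=U_{n+1}-\int_{b_{n+1}}^\theta v$. There
$U\ge U_{n+1}-v_n\ge U_*/2$. No cycle runs on these end pieces, so $g=-v$ on all of
$[\rho/2,\infty)$.

\paragraph{Regularity.}
Near each $b_j$, the function $U$ is continuous, $U'=-v$ is constant, and all other
means vanish. Also $\sqrt U=0$ for $\theta\le\rho/8$. Hence all means are $C^\infty$.

On $[b_j,b_{j+1}]$ we have
\[
 |U-U_j|\le C_0\kappa U_j+v_jl_j\le U_j/2,\qquad
 |U^{(i)}|\le CU_jl_j^{-i}\quad(i=1,2,3).
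\]
In particular $U\le2U_*<\frac1{16}$ everywhere, for small $\rho$. Since
$U_j\le\sigma_j^2/\kappa=l_j^4/\kappa$, it follows that
\[
 |(\sqrt U)^{(i)}|\le C\sqrt{U_j}\,l_j^{-i}\le C\qquad(i=1,2).
\]
For $i=1,2$, the $i$th derivatives of the cycling means are at most
$C\sigma_jl_j^{-i}\le C$. Moreover $\cL=U+w_jN_{\sigma_j}(u)$, so
$|\cL'''|\le CU_jl_j^{-3}\le C$.

On $[0,4\rho]$, direct differentiation gives $|(\sqrt U)^{(i)}|\le C\rho^{2-i}$ for
$i=1,2$ and $|U'''|\le C\rho$. On $[b_{n+1},\infty)$ we have $U\ge U_*/2$, and the
first three derivatives of $U$ are bounded by $C$. Thus (S) holds on $\R$ with
absolute constants, and $|\cL'''|\le C$.

\paragraph{Parts (i) and (ii).}
The flow is $\dot\theta=v(\theta)\ge0$. It equals $\rho+\rho^3t$ until it reaches
$3\rho$, which proves (i). We have $\cL(\theta_0)=U(\rho)\in[3\rho^4,4\rho^4]$ and
$\cL\ge U\ge\rho^4/2$ on $[\rho,\infty)$. At $\theta_0$ only the reservoir has a nonzero
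score, and $m_*'(\rho)=-(1+o(1))\rho^3/\sqrt{U(\rho)}$. For small $\rho$, therefore,
\[
 \Llin(t)\le\frac{\rho^2}2H_0=\frac{\rho^2}{4}\,\frac{m_*'(\rho)^2}{1-m_*(\rho)^2}
 =(1+o(1))\frac{\rho^8}{4U(\rho)}\le\frac{\rho^4}8.
\]

\paragraph{Parts (iii) and (iv).}
In both models $l_1\ge c\rho$, so the flow reaches $b_1$ by time
$2\rho^{-2}+\rho/v_1\le C\rho^{-4}$. By Eq~\eqref{eq:growth}, the time spent in cycle
$j$ is at most
\[
 \frac{l_j}{v_{j-1}}\le\frac4{\gamma\kappa U_j}
 \le C\,\frac{U_{j+1}-U_j}{\sigma_jU_j^2}.
\]
Since $U_{j+1}\le2U_j$, the sum over $j$ is at most
\[
 C\int_{\rho^4}^\infty x^{-2}\,dx\le C\rho^{-4}\quad\text{in model A},\qquad
 C\int_{\rho^4}^\infty x^{-5/2}\,dx\le C\rho^{-6}\quad\text{in model B}.
\]
After the last cycle, $\theta(t)\ge b_{n+1}$ and $\cL(\theta(t))\ge U_*/2$.

\paragraph{Part (v).}
Let $m^{(n)}$ be the vector of all means in model B built with $\rho=2^{-n^2}$, for
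$n\ge n_0$ with $n_0$ large. Let $g^{(n)}$ be its detached gradient. The function
$m^{(n)}$ vanishes near $0$ and has second derivative bounded by $C$. Hence
$|m^{(n)}(x)|\le Cx^2$ and $|(m^{(n)})'(x)|\le Cx$ for $x\ge0$.

Put $\delta_n=2^{-n}$, and fix $\beta\in C_c^\infty(1,2)$ with $0\le\beta\le1$ and
$\beta=1$ near $\frac32$. In polar coordinates $(r,\varphi)$ on $\R^2$, define the
means by
\[
 m(r,\varphi)=\sum_{n\ge n_0}m^{(n)}(\delta_nr)\,\beta(\varphi/\delta_n).
\]
The summands are smooth on $\R^2$ and have disjoint supports. For a component $f$ of
a summand, the entries of the Hessian in the polar frame satisfy
\[
 |f_{rr}|\le C\delta_n^2,\qquad
 \Bigl|\frac{f_{r\varphi}}r-\frac{f_\varphi}{r^2}\Bigr|\le C\delta_n,\qquad
 \Bigl|\frac{f_r}r+\frac{f_{\varphi\varphi}}{r^2}\Bigr|\le C.
\]
So each component of each partial sum is bounded by $\frac12$ and has Hessian
bounded by $C$. Taylor's formula with a unit step then bounds its gradient by $C$.
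By the Arzel\`a--Ascoli theorem, $m$ is $C^1$ with a bounded Lipschitz gradient.
Thus (S) holds on $\R^2$.

On the ray $\varphi=\frac32\delta_n$, the gradients of all means are radial. A flow
started on this ray stays on it, and $x=\delta_nr$ obeys
$\dot x=-\delta_n^2g^{(n)}(x)$. Start at radius $\rho_n=2^{-n^2+n}$, which corresponds
to $x=2^{-n^2}$. By (iv), the loss is at least $c$ from time
$C2^{6n^2+2n}=\rho_n^{-6-o(1)}$ onward. \qed

\subsection{\texorpdfstring{Proof of Proposition~\ref{prop:length}}{Dependence on rollout length}}
\label{app:length}

Use one prompt, $2n$ tokens in $\{\pm1\}$, all scored, and a scalar parameter
$|\theta|<\frac12$ with $\theta_T=0$ and $\theta_0=\rho$. The first $n$ tokens are
independent with mean $\theta$. Let $Y$ be their sum. Each of the last $n$ tokens has
mean $\theta$ if $Y>0$, and mean $0$ otherwise. Every score is $0$ or
$a/(1+a\theta)$, so (S) holds with $B=2$ and $L_s=4$. With
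$w(\theta)=\frac12+\frac12Q_\theta(Y>0)$,
\[
 \cL=w(\theta)k(\theta),\qquad g=w(\theta)\artanh\theta,\qquad
 H_0=\frac{w(\rho)}{1-\rho^2}.
\]
We have $w(0)=\frac34$ and $w'(0)=\frac12\E_0[Y\mathbf 1_{Y>0}]=\frac14\E_0|Y|$, where
$\E_0$ is expectation under the teacher. H\"older's inequality gives
$\E_0|Y|\ge(\E_0Y^2)^{3/2}/(\E_0Y^4)^{1/2}\ge\sqrt{n/3}$. So
$b=w'(0)/w(0)\ge\sqrt{n/27}$.

Fix $n$ and let $\rho\to0$. In the time variable $u=3t/4$, the flow is
$d\theta/du=-\theta-b\theta^2+O(\theta^3)$. For fixed $u$ this gives
$\theta=\rho e^{-u}[1-b\rho(1-e^{-u})]+O(\rho^3)$, and therefore
\begin{align*}
 \sqrt{2\cL}&=\tfrac{\sqrt3}2\rho e^{-u}
 \bigl[1-b\rho(1-e^{-u})+\tfrac12b\rho e^{-u}\bigr]+O(\rho^3),\\
 \sqrt{2\Llin}&=\tfrac{\sqrt3}2\rho e^{-u}
 \bigl[1+\tfrac12b\rho-b\rho u\bigr]+O(\rho^3).
\end{align*}
At $t=2$, that is $u=\frac32$, the difference is
$\frac{3\sqrt3}4e^{-3}b\rho^2+O(\rho^3)$. Since $b\ge\sqrt{M/54}$, the proposition
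follows. \qed

\end{document}
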